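# Nonlocal Stein identities and the statistical rate of generative recovery from infinite-variance measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Score function estimators for single index models with a generative prior $G:\mathbb R^k\to\mathbb R^d$ allow measurements of infinite variance, because Cauchy and Student densities have bounded scores. We ask what the statistical rate is for such measurements. When the entries are i.i.d. with tail index $\alpha\in(0,2)$, the first order Stein estimator can need $d^{2/\alpha-1}$ samples even for $k=2$. We remove this loss with a nonlocal Stein identity. For an $L$-Lipschitz generator, the resulting estimator reaches error $\varepsilon$ from $\mathcal O(k\varepsilon^{-2}\log(Ld/\varepsilon))$ samples, in a Hellinger-type metric that dominates the relative $\ell_\alpha$ error. The link needs no smoothness and the response needs no moments. For stable and Student measurements, every link under which the response depends on the measurement is covered, so links no longer divide into first and second order. We prove a matching minimax lower bound. For sparse vectors the same rate is attained in polynomial time.

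## 1. Introduction

We observe $m$ independent copies of a pair $(\mathbf x,y)\in\mathbb R^d\times\mathbb R$ with
$$y=f\big(\langle \mathbf x,G(\theta^*)\rangle,\xi\big),\qquad \|G(\theta^*)\|_2=1. \tag{1}$$
The generator $G$ is known, the measurable link $f$ is unknown, and the noise $\xi$ is independent of $\mathbf x$. The entries of $\mathbf x$ are i.i.d. with a known density $p$.

Wei, Yang and Wang (2019) estimate $G(\theta^*)$ through Stein's identities. Their error bounds are inversely proportional to $\lambda=\mathbb E f'$ for first order links, and to $\lambda_1=\mathbb Ef''$ for second order links such as phase retrieval. They place their tail condition on the score $-p'/p$ and require no moment of $\mathbf x$. Cauchy measurements are therefore admissible.

For Cauchy measurements, however, the index in (1) has scale $\|G(\theta^*)\|_1$. Integration by parts gives, for any link,
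$$|\lambda|\lesssim \mathbb E|y|/\|G(\theta^*)\|_1,\qquad |\lambda_1|\lesssim \mathbb E|y|/\|G(\theta^*)\|_1^2 .$$
For a spread-out signal such as an image, the two bounds say nothing until $m\gtrsim d$ and $m\gtrsim d^2$. Does infinite variance destroy the benefit of a generative prior, or does it call for a different identity?

A small calculation suggests the second answer. Differentiating in the scale of one Cauchy entry shows that, for bounded $y$,
$$\mathbb E\Big[y\,\frac{x_j^2-1}{x_j^2+1}\Big]=\lambda'\,|G(\theta^*)_j|$$
with $\lambda'$ independent of $j$. This identity need not vanish for even links. The absolute value loses nothing for a ReLU generator, whose outputs are nonnegative. We show that heavy tails provide a whole Hilbert space of such identities, and that together they give the optimal rate.

### 1.1. Related works

Recovery with generative priors begins with Bora et al. (2017). Unknown links are treated for Gaussian measurements by Liu and Scarlett (2020a) and Liu et al. (2022). Jalal et al. (2020) allow heavy tails for a linear link, and Goldstein et al. (2018) allow unknown links for elliptical measurements. Both need finite variance. The score function approach to high-dimensional index models is due to Yang et al. (2017).

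For Gaussian measurements, the cost of efficient estimation is governed by the generative exponent $k^\star$ of the link (Damian et al., 2024). For $s$-sparse signals, Chen et al. (2026) obtain $\widetilde{\mathcal O}(s^{k^\star})$ samples and a matching statistical query lower bound. Cornacchia et al. (2025) remove the dependence on the exponent by randomly shifting the Gaussian mean. We also use the response of the link to shifts, but our shifts are supplied by the large entries of $\mathbf x$.

The closest work with infinite variance is that of Li (2015). It recovers the support and signs of a sparse vector from $\mathcal O(s\log d)$ one-bit stable measurements by a coordinatewise likelihood. There the link is known and the analysis takes $\alpha\to0$. Li et al. (2013) relate signs of Cauchy projections to the $\chi^2$ similarity, a relative of our metric. Fractional scores and nonlocal Stein operators are established tools in limit theorems (Toscani, 2015; Arras and Houdré, 2018), and our operator is modeled on them and on Mecke's formula for Poisson processes.

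We know of no earlier guarantee for a generative prior with an unknown link and i.i.d. infinite-variance entries that avoids a power of $d$.

### 1.2. Our contributions

For i.i.d. entries of tail index $\alpha\in(0,2)$:

- We give a nonlocal Stein identity with a dimension-free variance bound. One signal strength $\mu$ replaces both $\lambda$ and $\lambda_1$.
- We estimate the signal at rate $\sqrt{k\log(Ldm)/m}$ for Lipschitz generators, and at rate $\mu^{-1}\sqrt{(kn\log d+k\log m)/m}$ for $n$-layer ReLU generators.
- For $s$-sparse vectors we attain $\sqrt{s\log(dm)/m}$ in polynomial time, whatever the generative exponent.
- We prove the lower bound $\mu^{-1}\sqrt{k\log(d/k)/m}$, and show that the first order Stein estimator can need $d^{2/\alpha-1}$ samples.

### 1.3. Notations

Let $\|b\|_\alpha=(\sum_j|b_j|^\alpha)^{1/\alpha}$ and $\Sigma=\{b\in\mathbb R^d:\|b\|_\alpha=1\}$. The vector $|b|$ has entries $|b_j|$, and $\operatorname{sign}(0)=1$. The Euclidean ball of radius $r$ in $\mathbb R^k$ is $\mathcal B^k(r)$.

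Put $\nu(dt)=|t|^{-1-\alpha}dt$. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\nu)$ or $L^2(\nu)^d$. For a scalar $a\ne0$ write $g_a(t)=g(at)$, and set $g_0=0$. Then $\|g_a\|=|a|^{\alpha/2}\|g\|$.

Positive constants $c,C$ depend only on $\alpha$ and on $A$ below. Constants $c_0,C_0$ may also depend on the parameter $\mu_0$ of Section 3. Their values can change between appearances.

## 2. Model definitions

### 2.1. Measurements and error metric

The following assumption is in force throughout.

**Assumption 2.1.** *The density $p$ is continuously differentiable, and for some $\alpha\in(0,2)$ and $A\ge1$,*
$$|p'(t)|\le Ap(t),\qquad A^{-1}\le(1+|t|)^{1+\alpha}p(t)\le A\qquad(t\in\mathbb R).$$

Examples are the symmetric $\alpha$-stable laws and Student's law with $\alpha$ degrees of freedom.

The scale of the signal is not identifiable, so we estimate
$$\beta=G(\theta^*)/\|G(\theta^*)\|_\alpha\in\Sigma .$$
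The Mazur map $w(b)=(\operatorname{sign}(b_j)|b_j|^{\alpha/2})_j$ is a bijection from $\Sigma$ to the Euclidean unit sphere. We measure error by
$$H(b,b')=\|w(b)-w(b')\|_2 .$$
For nonnegative vectors this is the Hellinger distance between the probability vectors $(b_j^\alpha)$ and $(b_j'^\alpha)$.

With $w=w(b)$ and $w'=w(b')$, the mean value theorem gives
$$|b_j-b'_j|\le\tfrac2\alpha|w_j-w_j'|\max(|w_j|,|w'_j|)^{2/\alpha-1}. \tag{2}$$
Hölder's inequality and the bound $|w_j-w'_j|\le2|b_j-b_j'|^{\alpha/2}$ then yield, on $\Sigma$,
$$c\|b-b'\|_\alpha\le H(b,b')\le 2\|b-b'\|_\alpha^{\alpha/2}. \tag{3}$$

### 2.2. Nonlocal score function and Stein's identity

Fix a measurable $T:\mathbb R\to[-1,1]$, and put $\tilde y=T(y)$ and $Z=\langle\mathbf x,\beta\rangle$. Then $\mathbb E[\tilde y\mid\mathbf x]=\varphi(Z)$ for a function with $|\varphi|\le1$. Define
$$F(u)=\mathbb E[\varphi(Z+u)-\varphi(Z)],\qquad \mu^2=\|F\|^2=\int\frac{F(u)^2}{|u|^{1+\alpha}}\,du .$$
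The first and second order identities use only $F'(0)$ and $F''(0)$, whereas $\mu$ uses all of $F$. Lemma 5.1 shows that $\mu\le C$.

For bounded $g\in L^2(\nu)$, define the *nonlocal score*
$$\mathcal Sg(x)=\int g(t)\Big(\frac{p(x-t)}{p(x)}-1\Big)\nu(dt).$$

**Proposition 2.1** (Nonlocal Stein's identity). *For bounded $g\in L^2(\nu)$ and every $j$,*
$$\mathbb E[\tilde y\,\mathcal Sg(x_j)]=\langle g,F_{\beta_j}\rangle. \tag{4}$$
*Moreover, $\mathbb E\,\mathcal Sg(x_j)=0$, $\ \mathbb E(\mathcal Sg(x_j))^2\le C\|g\|^2$, and $\|\mathcal Sg\|_\infty\le C(\|g\|+\|g\|_\infty)$.*

Thus coordinate $j$ reveals a dilate of $F$, of norm $\mu|\beta_j|^{\alpha/2}$, in noise of bounded variance. The squared norms add up to $\mu^2$ in every dimension.

**Proposition 2.2.** *Suppose the characteristic function of $p$ has no real zero, as for stable and Student laws. If $y$ is not independent of $\mathbf x$, then $\mu>0$ for $T=\tanh(\cdot-a)$, for all $a$ outside a discrete set.*

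For symmetric stable $p$, the index $Z$ has density $p$. Then $\mu$ depends only on the conditional law of $\tilde y$ given $Z$, and not on $\beta$ or $d$. The map $T$ should be chosen on the scale of $y$. For example, in noiseless phase retrieval with $T(y)=1\{y\le\operatorname{median}(y)\}$, $\mu$ is a positive constant depending only on $p$.

**Remark 2.1.** Infinite variance is essential. Let $p$ be symmetric with finite variance, and let $y=\cos(d^{-1/2}\sum_jx_j)$. By dominated convergence,
$$\sum_j\operatorname{Var}\mathbb E[y\mid x_j]\le d\,\mathbb E\big(1-\cos(x_1/\sqrt d)\big)^2\to0 .$$
So every statistic $\sum_j h_j(x_j)$ of bounded variance is asymptotically uncorrelated with $y$.

## 3. Main results on estimation

### 3.1. The estimator

Let $\mathcal F$ be the set of $B$-Lipschitz functions $g:\mathbb R\to[-2,2]$ with $g(0)=0$, where $B=B(\alpha,A)$ comes from Lemma 5.1. By Arzelà–Ascoli and dominated convergence, $\mathcal F$ is compact in $L^2(\nu)$.

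Fix a lower bound $\mu_0\in(0,1]$ for $\mu$. Let $\sigma\in(0,1]$ be a sufficiently small constant depending on $(\alpha,A,\mu_0)$, and put $\delta=10^{-5}\sigma^5\mu_0$. Let $\mathcal F_\delta$ be the union of finite $\delta$-nets of the even members and of the odd members of $\mathcal F$. Define
$$X(b,g)=\tilde y\sum_{j=1}^d\mathcal S(g_{b_j})(x_j),\qquad Kg(t)=\frac1{2\sigma}\int_{-\sigma}^{\sigma}e^{-s}g(e^{2s/\alpha}t)\,ds .$$

Split the sample into three equal parts, with empirical averages $\mathbb E_1,\mathbb E_2,\mathbb E_3$. Given a finite set $\mathcal N=-\mathcal N\subset\Sigma$, compute
$$(\tilde b,\tilde g)\in\operatorname*{argmin}_{b\in\mathcal N,\ g\in\mathcal F_\delta}\ \|g\|^2-2\,\mathbb E_1X(b,g), \tag{5}$$
$$\hat b\in\operatorname*{argmax}_{b\in\mathcal N}\ \mathbb E_2X(b,K^4\tilde g). \tag{6}$$
Step (5) is the nonlocal counterpart of the first order estimator of Wei et al. (2019). It learns the even or odd part of $F$ to constant accuracy. That accuracy suffices, because an error in $\tilde g$ perturbs the population objective of (6) only to second order at the signal.

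**Theorem 3.1.** *Suppose $\mu\ge\mu_0$, and some $b^*\in\mathcal N$ satisfies $\|b^*-\beta\|_\alpha^\alpha\le1/m$. Let $\eta\ge1$ and let $\rho$ satisfy*
$$\sqrt{(\log|\mathcal N|+\eta)/m}\le\rho\le c_0 .$$
*With probability at least $1-4e^{-\eta}$,*
$$H(|\hat b|,|\beta|)\le C\rho/\mu .$$

This settles the problem for nonnegative signals. In general, the third part of the sample supplies the signs, up to the global sign that an unknown link cannot identify.

**Theorem 3.2.** *Under the same assumptions, the estimator $\hat\beta\in\Sigma$ of Section 5.3 satisfies, with probability at least $1-5e^{-\eta}$,*
$$\min_\pm H(\pm\hat\beta,\beta)\le C_0\rho .$$

### 3.2. Theoretical results for Lipschitz and ReLU generative models

**Corollary 3.1.** *Let $G$ be $L$-Lipschitz, $\theta^*\in\mathcal B^k(r)$ and $\mu\ge\mu_0$. For a suitable $\mathcal N$, Theorems 3.1 and 3.2 apply with*
$$\rho=C\sqrt{\frac{k\log((2+Lr)dm)+\eta}{m}},$$
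*provided $\rho\le c_0$.*

**Corollary 3.2.** *Let $G(\theta)=(\mathbf W_n(\cdots(\mathbf W_1\theta)_+\cdots)_+)_+$ have at most $d$ nodes per layer, and let $\mu\ge\mu_0$. Suppose $m\ge C_0(kn\log(2d)+k\log m+\eta)$. For a suitable $\mathcal N$, with probability at least $1-4e^{-\eta}$,*
$$H(|\hat b|,\beta)\le\frac C\mu\sqrt{\frac{kn\log(2d)+k\log m+\eta}{m}} .$$

**Remark 3.1** (Euclidean error). Suppose $\|G(\theta^*)\|_\infty\le P/\sqrt d$, as for images with bounded peak-to-average ratio. Then $\|\beta\|_\infty\le(P^2/d)^{1/\alpha}$ and $\|\beta\|_2\ge d^{1/2-1/\alpha}$. Clip the entries of an estimate $b$ at $\pm(P^2/d)^{1/\alpha}$ and rescale it to unit Euclidean norm. By (2), the result is within $(4/\alpha)P^{2/\alpha-1}H(b,\beta)$ of $G(\theta^*)$. For such signals our rates therefore hold in the Euclidean norm too.

### 3.3. Theoretical results for sparse vectors

**Corollary 3.3.** *Let $\beta$ be $s$-sparse, $d\ge3$, $\mu\ge\mu_0$ and $m\ge C_0s\log(dm)$. There is an estimator such that, with probability at least $1-5/d$,*
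$$\min_\pm H(\pm\hat\beta,\beta)\le C_0\sqrt{s\log(dm)/m}.$$
*For fixed $(\alpha,A,\mu_0)$ it runs in time polynomial in $d$ and $m$, counting each evaluation of a nonlocal score as one operation.*

## 4. Main results on lower bounds

**Theorem 4.1.** *Let $p$ have characteristic function $e^{-|t|^\alpha}$, and let $k\ge3$ and $d\ge100k$. There is a two-layer ReLU generator of width at most $d$ with the following property. For every $m$, every $\mu\in(0,c]$ and every estimator $\hat\beta$, some model (1) of signal strength $\mu$ satisfies*
$$\mathbb P\Big(H(\hat\beta,\beta)\ge c\min\Big\{1,\frac1\mu\sqrt{\frac{k\log(d/k)}m}\Big\}\Big)\ge\frac14 .$$

For two layers, $d\ge k^2$ and $m$ polynomial in $d$, this matches Corollary 3.2 up to a constant, including the dependence on $\mu$. The hard signals are $k$-sparse, so Corollary 3.3 has the optimal rate in the same regime.

For Cauchy measurements, $H$ limits the information between *every* pair of nonnegative signals.

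**Proposition 4.1.** *Let $p$ be standard Cauchy and $0<a\le1/2$. Let $P_b$ be the law of $(\mathbf x,y)$ with $y\in\{\pm1\}$ and $\mathbb E[y\mid\mathbf x]=a/(1+\langle\mathbf x,b\rangle^2)$. For all nonnegative $b,b'\in\Sigma$,*
$$\mathrm{KL}(P_b\|P_{b'})\le3a^2H(b,b')^2 .$$

Finally, the loss described in the introduction affects the first order estimator itself. With $S_p(\mathbf x)=(-p'(x_j)/p(x_j))_j$ and bounded responses, that estimator is
$$\hat\theta\in\operatorname*{argmin}_\theta\ \|G(\theta)\|_2^2-\frac2m\sum_{i=1}^my_i\langle S_p(\mathbf x_i),G(\theta)\rangle .$$

**Proposition 4.2.** *Let $d$ be even, $G(\theta)=\sqrt{2/d}\,\big((\theta_1)_+\mathbf 1_{d/2},(\theta_2)_+\mathbf 1_{d/2}\big)$ and $\theta^*=(1,0)$. Take any link with $|y|\le1$ and $\mathbb Ey^2\ge1/10$. If $C\le m\le cd^{2/\alpha-1}$, then with probability at least $1/3$, $G(\hat\theta)$ is zero or makes an angle of at least $\pi/4$ with $G(\theta^*)$.*

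In this example, take Cauchy entries and $y=\tanh Z$. The first order estimator needs $m\gtrsim d$. By Corollary 3.2 and Remark 3.1, $\mathcal O(\varepsilon^{-2}\log(d/\varepsilon))$ samples suffice for Euclidean error $\varepsilon$.

## 5. Proofs of main results

### 5.1. The identity and three lemmas

**Proof of Proposition 2.1.** Let $\Omega_x=\{t:|t|>1,\ |x-t|<|x|/2\}$. For $t\notin\Omega_x$,
$$|p(x-t)/p(x)-1|\le C\min(1,|t|).$$
This follows from the score bound when $|t|\le1$ and from the tail bounds when $|t|>1$. The right side belongs to $L^2(\nu)$ because $0<\alpha<2$.

For $t\in\Omega_x$ we have $(1+|x|)/3\le|t|\le\frac32(1+|x|)$, so $p(x)$ and $|t|^{-1-\alpha}$ are comparable. Therefore
$$\int|g(t)|\Big|\frac{p(x-t)}{p(x)}-1\Big|\nu(dt)\le C\|g\|+C\int_{\Omega_x}|g(t)|p(x-t)\,dt .$$
This proves the uniform bound and justifies Fubini's theorem below. By Cauchy–Schwarz and the same comparison,
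$$\int p(x)\Big(\int_{\Omega_x}|g(t)|p(x-t)dt\Big)^2dx\le C\iint g(t)^2p(x-t)\,dx\,\nu(dt)=C\|g\|^2 ,$$
which proves the variance bound.

Weighting by $p(x_j-t)/p(x_j)$ shifts $x_j$ by $t$. This weight has mean one, and
$$\mathbb E\Big[\tilde y\Big(\frac{p(x_j-t)}{p(x_j)}-1\Big)\Big]=F(\beta_jt). \tag{7}$$
Integrating against $g\,d\nu$ gives (4) and the zero mean. ∎

**Proof of Proposition 2.2.** Since $y$ depends on $\mathbf x$ only through $Z$, there is a Borel set $E$ such that the law of $y$ given $Z\in E$ differs from the law of $y$. Consider the real analytic function
$$a\mapsto\operatorname{Cov}(\tanh(y-a),1_E(Z)).$$
It is a nonzero multiple of the difference of the two distribution functions, convolved with a logistic density. The logistic characteristic function has no zeros, so this function is not identically zero. Its zeros are thus discrete.

If $\mu=0$, the continuous function $F$ vanishes. Then $\varphi-\mathbb E\tilde y$ annihilates all translates of the density of $Z$. The Fourier transform of that density has no zeros, so by Wiener's theorem its translates span a dense subspace of $L^1$. Hence $\varphi$ is constant almost everywhere, and $a$ is one of the zeros above. ∎

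**Lemma 5.1.** *There is $B=B(\alpha,A)$ such that $F$ is $B$-Lipschitz for every $\beta\in\Sigma$. Hence $F$ and its even and odd parts belong to $\mathcal F$.*

*Proof.* For a random variable $Y$ with density $p_Y$, let $\ell(Y)=\sup_{t\ne0}\|p_Y(\cdot-t)-p_Y\|_{L^1}/|t|$. It suffices to bound $\ell(Z)$. The functional $\ell$ satisfies $\ell(aY)=\ell(Y)/|a|$, is convex under mixtures, and does not increase when an independent variable is added.

Put $\pi_j=|\beta_j|^\alpha$ and assume $\pi_1$ is largest. Then $\ell(Z)\le A\pi_1^{-1/\alpha}$, which settles the case $\pi_1\ge1/2$.

Otherwise let $q$ be the standard symmetric $\alpha$-stable density. It satisfies $q'\in L^1$ and $q(t)\le C(1+|t|)^{-1-\alpha}$, so $p\ge cq$. Generate each $x_j$, $j\ge2$, by tossing a coin of bias $c$, drawing from $q$ on heads and from $(p-cq)/(1-c)$ on tails. Let $\Pi$ be the sum of $\pi_j$ over heads.

Given the coins, $Z$ has an independent summand $\Pi^{1/\alpha}Y$ with $Y\sim q$, as well as the summand $\beta_1x_1$. Since $\mathbb E\Pi\ge c/2$ and $\sum_j\pi_j^2\le\pi_1$, Hoeffding's inequality gives $\mathbb P(\Pi\le c/4)\le e^{-c^2/(8\pi_1)}$. Hence
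$$\ell(Z)\le(c/4)^{-1/\alpha}\|q'\|_{L^1}+A\pi_1^{-1/\alpha}e^{-c^2/(8\pi_1)},$$
which is bounded uniformly in $\pi_1$. ∎

**Lemma 5.2.** *Let $v\in L^2(\nu)^d$ satisfy $\|v\|\le C$ and $\max_j\|v_j\|_\infty\le C$. Put $W=\sum_j\mathcal Sv_j(x_j)$. For $i\in\{1,2\}$ and $u>0$, with probability at least $1-2e^{-u}$,*
$$|(\mathbb E_i-\mathbb E)\,\tilde yW|\le C\big(\|v\|\sqrt{u/m}+u/m\big).$$

*Proof.* By Proposition 2.1, the summands of $W$ are independent, centered and bounded by $C$, and $V=\mathbb EW^2\le C\|v\|^2$. So $\mathbb Ee^{tW}\le e^{t^2V}\le1+2t^2V$ for $|t|\le c$. The inequality $e^z\le1+z+2(\cosh z-1)$ and $|\tilde y|\le1$ now give
$$\mathbb Ee^{t\tilde yW}\le\exp\big(t\,\mathbb E[\tilde yW]+4t^2V\big)\qquad(|t|\le c).$$
Chernoff's bound finishes the proof. ∎

Define $\Psi(b,g)=(g_{b_j})_j\in L^2(\nu)^d$. For $b\in\Sigma$ we have $\|\Psi(b,g)\|=\|g\|$, and (4) gives
$$\mathbb EX(b,g)=\langle\Psi(b,g),\Psi(\beta,F)\rangle. \tag{8}$$
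For $g\in\mathcal F$ we have $|g(at)-g(a't)|\le\min(4,B|a-a'||t|)$. Integrating the square gives
$$\|g_a-g_{a'}\|^2\le C|a-a'|^\alpha. \tag{9}$$

The operators $U_sg(t)=e^{-s}g(e^{2s/\alpha}t)$ form a strongly continuous unitary group on $L^2(\nu)$, and $K$ is their average over $|s|\le\sigma$. So $K$ is a self-adjoint contraction that preserves parity and commutes with $g\mapsto g_a$. Also $\|Kg\|_\infty\le e\|g\|_\infty$. By (9),
$$\|Kg-g\|\le C\sigma^{\alpha/2}\qquad(g\in\mathcal F). \tag{10}$$

**Lemma 5.3.** *Let $b,b'\in\Sigma$, $w=w(b)$, $w'=w(b')$ and $g,h\in L^2(\nu)$. Suppose that $b,b'$ are nonnegative or that $g,h$ are odd. Then*

*(a) $\|(Kg)_{b_j}-(Kg)_{b'_j}\|\le2\sigma^{-1}\|g\|\,|w_j-w'_j|$ for each $j$;*

*(b) $|\langle\Psi(b,Kg)-\Psi(b',Kg),\Psi(b',Kh)\rangle|\le5\sigma^{-2}\|g\|\|h\|\,H(b,b')^2$.*

*Proof.* Assume $\|g\|=\|h\|=1$. In both cases $(Kg)_{b_j}=w_jU_{\log|w_j|}Kg$, read as zero when $w_j=0$. The map $s\mapsto U_sKg$ has derivative $U_sDg$, where $D=(U_\sigma-U_{-\sigma})/(2\sigma)$ has norm at most $1/\sigma$. Hence the continuous map $r\mapsto rU_{\log|r|}Kg$ has derivative $U_{\log|r|}(K+D)g$ for $r\ne0$. Its norm is at most $2/\sigma$, which proves (a).

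For (b), put $\kappa(r)=r\langle U_{\log|r|}Kg,Kh\rangle$. The inner product in (b) equals
$$\sum_{j:\,w'_j\ne0}w_j'^2\,[\kappa(r_j)-\kappa(1)],\qquad r_j=w_j/w'_j .$$
We have $\kappa'(r)=\langle(K+D)g,U_{-\log|r|}Kh\rangle$. So $|\kappa'(1)|\le2/\sigma$, and
$$|\kappa'(r)-\kappa'(1)|\le\frac2\sigma\min\Big(2,\frac{|\log|r||}\sigma\Big)\le\frac8{\sigma^2}|r-1|,$$
as one checks separately for $r\ge1/2$ and $r<1/2$. Integration gives
$$|\kappa(r)-\kappa(1)-\kappa'(1)(r-1)|\le4\sigma^{-2}(r-1)^2 .$$
Write $H=H(b,b')$. Since $w,w'$ are unit vectors, $\sum w_j'^2(r_j-1)=-H^2/2$. Also $\sum w_j'^2(r_j-1)^2\le H^2$. Summing proves (b). ∎

### 5.2. Proof of Theorem 3.1

**Step 1: the preliminary fit.** Apply Lemma 5.2 with a union bound. If $c_0$ is small enough, then with probability at least $1-2e^{-\eta}$,
$$|(\mathbb E_1-\mathbb E)X(b,g)|\le\delta^2\quad\text{on }\mathcal N\times\mathcal F_\delta .$$
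We condition on a first subsample with this property.

Let $\Phi$ be the even or odd part of $F$, according to the parity of $\tilde g$. Let $\Phi^*$ be the part of larger norm, so that $\|\Phi^*\|^2\ge\mu^2/2$. Even and odd functions are orthogonal. By (8), the population objective of (5) at $(\tilde b,\tilde g)$ is therefore
$$\|\Psi(\tilde b,\tilde g)-\Psi(\beta,\Phi)\|^2-\|\Phi\|^2 .$$

Choose $g^*\in\mathcal F_\delta$ within $\delta$ of $\Phi^*$ and of the same parity. By (9), $\|\Psi(b^*,g^*)-\Psi(\beta,\Phi^*)\|\le\delta+C/\sqrt m\le2\delta$. Comparing $(\tilde b,\tilde g)$ with $(b^*,g^*)$ gives
$$\|\Psi(\tilde b,\tilde g)-\Psi(\beta,\Phi)\|^2+\|\Phi^*\|^2-\|\Phi\|^2\le8\delta^2 .$$
Consequently
$$\bar\mu:=\|\Phi\|\ge\mu/2,\qquad\|\Psi(\tilde b,\tilde g)-\Psi(\beta,\Phi)\|\le3\delta. \tag{11}$$
Taking norms in each coordinate gives $\big\|\,\|\tilde g\|\,w(|\tilde b|)-\bar\mu\,w(|\beta|)\big\|_2\le3\delta$. Hence
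$$\big|\|\tilde g\|-\bar\mu\big|\le3\delta,\qquad\bar\mu\,H(|\tilde b|,|\beta|)\le6\delta. \tag{12}$$

**Step 2: accuracy of $\tilde g$.** Let $J=\{j:\tilde b_j\beta_j\ge0\}$. We first arrange that $\sum_{j\in J}|\tilde b_j|^\alpha\ge1/2$.

- If $\tilde g$ is even, replace $\beta$ and all members of $\mathcal N$ by their absolute values.
- If $\tilde g$ is odd, replace $(\beta,\Phi,b^*)$ by $(-\beta,-\Phi,-b^*)$ if necessary.

Neither change affects $\Psi(\beta,\Phi)$, the objective in (6), or the assertion of the theorem. Lemma 5.3 now applies in both cases.

Put $\zeta=K(\tilde g-\Phi)$. Apply $K$ to each coordinate in (11) and restrict to $J$. Lemma 5.3(a) and (12) give
$$\frac{\|\zeta\|}{\sqrt2}\le3\delta+\frac{2\bar\mu}\sigma H(|\tilde b|,|\beta|)\le\frac{15\delta}\sigma .$$
By the choice of $\delta$,
$$\|\zeta\|\le\sigma^4\bar\mu/2000. \tag{13}$$

**Step 3: the population objective.** Put $h=K^2\Phi$ and $\Delta(b)=\|\Psi(b,h)-\Psi(\beta,h)\|$. For small $\sigma$, (10) gives $\|h\|\ge\bar\mu/2$. We claim that
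$$\Delta(b)\ge\frac{\bar\mu}2H(|b|,|\beta|),\qquad\Delta(b)\ge\frac{\sigma\bar\mu}{10}H(b,\beta). \tag{14}$$

Let $w=w(b)$, $\omega=w(\beta)$ and $N_j=\|h_{b_j}-h_{\beta_j}\|$. The triangle inequality gives $N_j\ge\frac{\bar\mu}2\big||w_j|-|\omega_j|\big|$. This proves the first bound. It also handles the coordinates with $b_j\beta_j\ge0$ in the second.

If $b_j\beta_j<0$, then $h$ is odd and $N_j=\|h_{|b_j|}+h_{|\beta_j|}\|$. By Lemma 5.3(a), $\|h_{|b_j|}-h_{|\beta_j|}\|\le4N_j/\sigma$. Thus
$$\tfrac{\bar\mu}2|w_j-\omega_j|\le\|h_{|b_j|}\|+\|h_{|\beta_j|}\|\le N_j+4N_j/\sigma\le5N_j/\sigma ,$$
and (14) follows.

Now write $\hat g=K^4\tilde g=K^4\Phi+K^3\zeta$. By (8) and self-adjointness of $K$,
$$\mathbb E[X(b,\hat g)-X(\beta,\hat g)]=-\tfrac12\Delta(b)^2+\big\langle\Psi(b,K^2\zeta)-\Psi(\beta,K^2\zeta),\Psi(\beta,K\Phi)\big\rangle .$$
By Lemma 5.3(b), (13) and (14), the last term has absolute value at most $\sigma^2\bar\mu^2H(b,\beta)^2/400\le\Delta(b)^2/4$. Hence
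$$-\tfrac34\Delta(b)^2\le\mathbb E[X(b,\hat g)-X(\beta,\hat g)]\le-\tfrac14\Delta(b)^2. \tag{15}$$

**Step 4: fluctuations.** Let $v=\Psi(b,\hat g)-\Psi(\beta,\hat g)$. By Lemma 5.3(a), (13) and (14),
$$\|v\|\le\Delta(b)+2\sigma^{-1}\|\zeta\|H(b,\beta)\le2\Delta(b).$$
Also $\|v\|\le C$ and $\|v_j\|_\infty\le4e^4$. By Lemma 5.2, with probability at least $1-2e^{-\eta}$, every $b\in\mathcal N$ satisfies
$$|(\mathbb E_2-\mathbb E)[X(b,\hat g)-X(\beta,\hat g)]|\le C(\rho\Delta(b)+\rho^2).$$
Comparing $\hat b$ with $b^*$ in (6) and using (15), we get
$$\tfrac14\Delta(\hat b)^2\le\tfrac34\Delta(b^*)^2+C\rho\big(\Delta(\hat b)+\Delta(b^*)\big)+C\rho^2 .$$
Since $K$ is a contraction, (9) gives $\Delta(b^*)\le C/\sqrt m\le C\rho$. Therefore
$$\Delta(\hat b)\le C\rho. \tag{16}$$
The first bound in (14), with $\bar\mu\ge\mu/2$, proves the theorem. ∎

### 5.3. Proof of Theorem 3.2

Condition on the first two subsamples and on the events above. If $\tilde g$ is odd, set $\hat\beta=\hat b$. The claim then follows from (14) and (16).

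Suppose $\tilde g$ is even, and let $\beta$, $b^*$ and $\mathcal N$ have their original signs. Put $b=|\hat b|$ and $w=w(b)$. We recover the signs from products of two nonlocal scores.

**An odd test function.** Choose $R$ large and $\iota>0$ small, depending only on $(\alpha,A,\mu_0)$, so that
$$\int\min(\iota,B|t|)^2\,\nu(dt)+4\nu(|t|>R)<\mu_0^2/16 .$$
By (12), $\|\tilde g\|\ge\mu_0/4$. So a maximizer $t_0$ of $|\tilde g|$ on $[0,R]$ satisfies $|\tilde g(t_0)|\ge\iota$, and hence $t_0\ge\iota/B$.

By (10) and (13), $\|\tilde g-\Phi\|\le C\sigma^{\alpha/2}$. Both functions are $B$-Lipschitz, so for small $\sigma$ this forces $\max_{[0,R]}|\tilde g-\Phi|\le\iota/5$. This is the last requirement on $\sigma$.

Let
$$I=[t_0/2,\ t_0/2+\iota/(10B)],\qquad\phi=(1_I-1_{-I})/\nu(I),\qquad\chi=\operatorname{sign}\tilde g(t_0).$$
Then $\|\phi\|\le C_0$. With $V,V'$ independent of law $\nu|_I/\nu(I)$, define
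$$\Lambda(r,r')=\chi\iint\phi(t)\phi(t')F(rt+r't')\,\nu(dt)\nu(dt')=2\chi\,\mathbb E[\Phi(rV+r'V')-\Phi(rV-r'V')].$$
The function $\Lambda$ is odd in each argument, bounded by $8$, and $C_0$-Lipschitz. Moreover $|\Lambda(1,1)-2\chi\Phi(t_0)|\le3\iota/5$. It follows that $\Lambda_*:=\Lambda(1,1)\ge\iota$.

**A pair statistic.** Put $\psi_j=\mathcal S(\phi_{b_j})(x_j)/w_j$ if $b_j>0$, and $\psi_j=0$ otherwise. These variables are independent and centered, with $\mathbb E\psi_j^2\le C_0$. Let
$$Q=\chi\,\tilde y\,\operatorname{off}(\psi\psi^T),$$
where $\operatorname{off}$ sets the diagonal to zero. For symmetric $M$, independence gives
$$\mathbb E\langle Q,M\rangle^2\le2\sum_{j\ne l}M_{jl}^2\,\mathbb E\psi_j^2\,\mathbb E\psi_l^2\le C_0\|M\|_F^2. \tag{17}$$

Shift two coordinates as in (7), and use $\int\phi\,d\nu=0$. For distinct $j,l$ in the support of $b$, this gives
$$\mathbb EQ_{jl}=w_jw_l\,\Lambda(r_j,r_l),\qquad r_j=\beta_j/b_j .$$
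Let $u^\circ=(\operatorname{sign}(\beta_j)w_j)_j$, so that $\|u^\circ-w(\beta)\|_2=H(b,|\beta|)\le C_0\rho$. We have
$$w_j\min\big(1,\big||r_j|-1\big|\big)\le C\big|w_j-|\beta_j|^{\alpha/2}\big| .$$
The properties of $\Lambda$ therefore imply
$$\big\|\mathbb EQ-\Lambda_*\operatorname{off}(u^\circ u^{\circ T})\big\|_F\le C_0\rho. \tag{18}$$

**Selecting the signs.** Let $\mathcal U=\{(\operatorname{sign}(b'_j)w_j)_j:b'\in\mathcal N\}$ and $\Gamma(u)=\|uu^T-u^\circ u^{\circ T}\|_F$. By (3) and Theorem 3.1, the element $u^*$ arising from $b^*$ has $\Gamma(u^*)\le C_0\rho$.

We use a median-of-means tournament (Lugosi and Mendelson, 2019). For $t\ge1$, the median of $\lceil8t\rceil\le N$ block means of $N$ i.i.d. variables of variance $v$ is within $C\sqrt{vt/N}$ of their mean, with probability at least $1-e^{-t}$. Let $\hat q(u,u')$ be this estimate of $\mathbb E\langle Q,uu^T-u'u'^T\rangle$ on the third subsample, with $t=2\log|\mathcal N|+\eta$.

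For $u,u'\in\mathcal U$, the matrix $uu^T-u'u'^T$ has zero diagonal. By (17) and (18), with probability at least $1-e^{-\eta}$, all pairs satisfy
$$\Big|\hat q(u,u')-\frac{\Lambda_*}2\big(\Gamma(u')^2-\Gamma(u)^2\big)\Big|\le C_0\rho\,\big(\Gamma(u)+\Gamma(u')\big).$$

Let $\hat u$ minimize $\max_u\hat q(u,u')$ over $u'\in\mathcal U$. The display gives $\max_u\hat q(u,u^*)\le C_0\rho^2$, so $\hat q(u^*,\hat u)\le C_0\rho^2$. Using the display again gives $\Gamma(\hat u)\le C_0\rho$. Since $\min_\pm\|\pm\hat u-u^\circ\|_2\le\Gamma(\hat u)$, the estimator $\hat\beta=w^{-1}(\hat u)$ has the stated accuracy. ∎

### 5.4. Proofs of the corollaries

**Corollaries 3.1 and 3.2.** Let $z=G(\theta^*)$ and $\|z'-z\|_2\le\tau<1$. Then $\|w(z')-w(z)\|_2^2\le4d\tau^\alpha$ and $\|w(z)\|_2\ge1$. Since $w(z/\|z\|_\alpha)=w(z)/\|w(z)\|_2$, the vector $b^*=z'/\|z'\|_\alpha$ satisfies $H(b^*,\beta)\le4\sqrt{d\tau^\alpha}$. By (3), taking $\tau=(dm)^{-C}$ ensures $\|b^*-\beta\|_\alpha^\alpha\le1/m$.

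We may therefore form $\mathcal N$ by normalizing the nonzero points of a Euclidean $\tau$-net of the possible signals, and adding their negatives.

In the Lipschitz case there is such a net of size $(1+2Lr/\tau)^k$. In the ReLU case, each layer cuts each linear piece into at most $(2d)^k$ pieces, as in Bora et al. (2017). The range then lies in $(2d)^{kn}$ subspaces of dimension at most $k$, so its unit vectors have a net of size $(2d)^{kn}(3/\tau)^k$. In this case $\beta=|\beta|$. ∎

**Corollary 3.3.** Let $\mathcal N$ consist of the $s$-sparse $b\in\Sigma$ with every $|b_j|^\alpha\in M^{-1}\mathbb Z$, where $M=\lceil(Csm)^{1/\min(1,\alpha)}\rceil$. Round the nonzero numbers $|\beta_j|^\alpha$ up or down to this grid, preserving their sum. This gives $b^*\in\mathcal N$ with
$$\|b^*-\beta\|_\alpha^\alpha\le CsM^{-\min(1,\alpha)}\le1/m .$$
Since $|\mathcal N|\le(d(2M+1))^s$, we may take $\eta=\log d$ and $\rho=C\sqrt{s\log(dm)/m}$.

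For fixed $g$, the objectives (5) and (6) are sums of functions of the individual $b_j$. Dynamic programming over the coordinate, the number of nonzero entries used, and the mass used optimizes them in polynomial time. The size of $\mathcal F_\delta$ is constant.

It remains to replace the tournament in the even case. Restrict $Q$ to the support of $b$, and put $\bar Q=Q\,1\{\|Q\|_F\le s/\rho\}$. Since $\mathbb E\|Q\|_F^2\le C_0s^2$, truncation has probability at most $C_0\rho^2$. Cauchy–Schwarz and (17) then give $\|\mathbb E(Q-\bar Q)\|_F\le C_0\rho$. Also
$$\mathbb E\bar Q^2\preceq\mathbb E[\operatorname{off}(\psi\psi^T)^2]\preceq C_0s\,\mathbf I,$$
because the middle matrix is diagonal.

We use the matrix Bernstein inequality (Tropp, 2012). For $N$ i.i.d. symmetric $s\times s$ matrices of norm at most $a$ and second moment at most $v\mathbf I$, it bounds the operator norm deviation of the average by $C(\sqrt{vt/N}+at/N)$, with probability at least $1-2se^{-t}$. Take $t=\log(2sd)$ and use (18). With probability at least $1-1/d$,
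$$\big\|\mathbb E_3\bar Q-\Lambda_*\operatorname{off}(u^\circ u^{\circ T})\big\|_{\rm op}\le C_0\rho .$$

Let $Y$ maximize $\langle\mathbb E_3\bar Q,Y\rangle$ subject to $Y\succeq0$ and $Y_{jj}=w_j^2$, the usual semidefinite relaxation for sign recovery. Put $\epsilon=1-u^{\circ T}Yu^\circ$. The matrix $Y$ is a convex combination of rank-one projections, and the nuclear norm satisfies $\|vv^T-uu^T\|_*=2\sqrt{1-\langle u,v\rangle^2}$ for unit vectors. Hence $\|Y-u^\circ u^{\circ T}\|_*\le2\sqrt\epsilon$.

The matrix $u^\circ u^{\circ T}$ is feasible and has the same diagonal as $Y$. Optimality therefore gives $\Lambda_*\epsilon\le C_0\rho\sqrt\epsilon$, so $\sqrt\epsilon\le C_0\rho$. Solving the program to accuracy $\rho^2$ gives the same conclusion. A leading unit eigenvector $\hat u$ of $Y$ is then within $C_0\rho$ of $\pm u^\circ$. Output $w^{-1}(\hat u)$. ∎

### 5.5. Proofs of the lower bounds

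Two $\pm1$ variables with means $a_1,a_2\in[-1/2,1/2]$ have $\mathrm{KL}\le\chi^2\le\frac43(a_1-a_2)^2$. We use this in the next two proofs.

**Proof of Theorem 4.1.** We embed block-sparse vectors in a generator, following Liu and Scarlett (2020b) and Kamath et al. (2020). Let $k'=k-2$ and $N=\lfloor(d-1)/k'\rfloor-2\ge97$. Write the input as $(\theta_{-1},\theta_0,\theta_1,\dots,\theta_{k'})$.

The first layer computes $(\theta_{-1})_+$ and $(\theta_l-j\theta_0)_+$ for $1\le l\le k'$ and $0\le j\le N+1$. The second layer outputs $(\theta_{-1})_+$ and the second differences in $j$ at $j=1,\dots,N$, padded with zeros. If $\theta_0>0$ and $\theta_l=j_l\theta_0$ with $j_l\in\{1,\dots,N\}$, block $l$ equals $\theta_0$ at position $j_l$ and is zero elsewhere.

Fix $\epsilon\in(0,1/2]$. For $\mathbf j\in\{1,\dots,N\}^{k'}$, let $\beta^{\mathbf j}\in\Sigma$ have first entry $(1-\epsilon^2)^{1/\alpha}$, and entry $(\epsilon^2/k')^{1/\alpha}$ at position $j_l$ of each block $l$. All positive multiples of these vectors are in the range of $G$.

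A greedy packing gives at least $(N/4)^{k'/2}\ge4$ indices at pairwise Hamming distance at least $k'/2$. The logarithm of their number is at least $ck\log(d/k)$. Distinct members $\beta,\beta'$ of the packing satisfy
$$\epsilon^2\le H(\beta,\beta')^2=\|\beta-\beta'\|_\alpha^\alpha\le2\epsilon^2 .$$

Take $y\in\{\pm1\}$ with $\mathbb E[y\mid\mathbf x]=a\cos\langle\mathbf x,\beta\rangle$, where $a\le1/2$, and let $\tilde y=y$. All candidates have the same Euclidean norm, so they share one link in (1). Here $F(u)=ae^{-1}(\cos u-1)$, so $\mu$ is a constant multiple of $a$. For one observation,
$$\mathrm{KL}\le\tfrac43a^2\,\mathbb E\big|e^{i\langle\mathbf x,\beta\rangle}-e^{i\langle\mathbf x,\beta'\rangle}\big|^2=\tfrac83a^2\big(1-e^{-\|\beta-\beta'\|_\alpha^\alpha}\big)\le C\mu^2\epsilon^2 .$$
Choose $\epsilon^2=c\min\{1,k\log(d/k)/(\mu^2m)\}$. Fano's inequality gives error at least $\epsilon/2$ with probability at least $1/4$ for some candidate. ∎

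**Proof of Proposition 4.1.** Let
$$\gamma_b=\frac1{1-i\langle\mathbf x,b\rangle}=\int_0^\infty e^{-s+is\langle\mathbf x,b\rangle}ds ,$$
whose real part is $1/(1+\langle\mathbf x,b\rangle^2)$. The Cauchy characteristic function gives
$$\mathbb E\,\gamma_b\overline{\gamma_{b'}}=\int_0^\infty\!\!\int_0^\infty e^{-s-t-\|sb-tb'\|_1}ds\,dt=\int_0^1\frac{dv}{(1+\|vb-(1-v)b'\|_1)^2}.$$
The norm in the denominator is at least $|2v-1|$, with equality when $b=b'$. Since $(1+t)^{-2}$ is $2$-Lipschitz on $[0,\infty)$,
$$\mathbb E|\gamma_b-\gamma_{b'}|^2\le4\int_0^1\big(\|vb-(1-v)b'\|_1-|2v-1|\big)dv=\sum_j\frac{(b_j-b'_j)^2}{b_j+b'_j}\le2H(b,b')^2 .$$
The equality uses $\int_0^1|vb_j-(1-v)b'_j|\,dv=(b_j^2+b_j'^2)/(2(b_j+b'_j))$, with $0/0=0$. Multiplying by $\frac43a^2$ proves the claim. ∎

**Proof of Proposition 4.2.** Let $U$ and $V$ be $\sqrt{2/d}$ times the sums of the scores over the first and second halves of the coordinates. Let $\bar U,\bar V$ be the sample means of $yU,yV$. The minimizer satisfies $((\hat\theta_1)_+,(\hat\theta_2)_+)=(\bar U_+,\bar V_+)$, so it suffices to show that $\mathbb P(\bar U\le\bar V)\ge1/3$.

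Take $\tilde y=y$, divide (7) by $t$, and let $t\to0$. Lemma 5.1 gives $|\mathbb E[yS_p(\mathbf x)_j]|\le B|\beta_j|$. So $W=y(U-V)$ satisfies $|\mathbb EW|\le B(d/2)^{1/2-1/\alpha}$.

The variable $V$ is centered and independent of $(y,U)$. Its variance is the Fisher information of $p$, which is at least $\|p'\|_{L^1}^2\ge4/A^2$. Hence $\operatorname{Var}W\ge c$. The scores are bounded, so $\mathbb E|W|^3\le C$. The Berry–Esseen theorem now gives
$$\mathbb P(\bar U\le\bar V)\ge\tfrac12-C\sqrt m\,d^{1/2-1/\alpha}-C/\sqrt m\ge\tfrac13 .\qquad∎$$

## 6. Conclusions

With i.i.d. measurements of tail index below two, a generative prior still reduces the sample size to the latent dimension, up to logarithms. The ordinary score can miss this rate by a power of $d$. The nonlocal score attains it and makes no distinction between links of different orders.

The method needs the density $p$ and a lower bound on $\mu$. For a general generator it searches over a net, and we claim polynomial running time only for sparse vectors. We have not optimized the dependence on $\mu_0$ in the minimal sample size or in the recovery of signs, and our lower bound does not address the depth $n$.
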